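\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tb}{\mathrm{tb}}
\newcommand{\mm}{\mathrm{mm}}
\newcommand{\Zb}{Z^{\mathrm b}}
\newcommand{\Xb}{X^{\mathrm b}}
\DeclareMathOperator{\convh}{convh}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\bf The Complexity of Near-Optimal Tubes for Periodic Operation\\ under a Robustness Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

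\begin{document}
\maketitle

\begin{abstract}
Tube-based controllers for periodic operation optimize over a family of polytopes selected offline, usually without a bound on the resulting loss. This paper determines how expensive it is to operate a constrained polytopic linear difference inclusion (LDI) within $\varepsilon$ of the best possible cost. We assume bounded polyhedral constraints, convex polyhedral periodic costs normalized to $[0,1]$, an uncertainty set with $m$ listed vertices (disturbances included), and the existence of a robust control invariant set with relative margin $\delta$. Then the optimal cost over all tubes, and the min--max average cost over all causal controllers, can each be computed within $\varepsilon$ in time $m^{O(1/(\delta\varepsilon))}$ times a polynomial in the input size. For fixed $m$ and $\delta$, an $\varepsilon$-optimal periodic tube and feedback law are computed in time $2^{O(1/\varepsilon)}$ times a polynomial in the input size, and thus in time polynomial in the state dimension. No template or gain has to be supplied. For $\delta\le1/4$, the exponent $(\log m)/(\delta\varepsilon)$ is optimal up to a constant factor. This holds for all algorithms under the Exponential Time Hypothesis, and unconditionally for the size of near-optimal tubes whose cross-sections are projections of polyhedra. An example with fixed $m$ and $\delta$ shows that configuration-constrained tubes can need $\exp(\Omega(\sqrt{n_x}))$ facets in dimension $n_x$.
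\end{abstract}

\section{Introduction}\label{sec:intro}
When prices or demands vary cyclically, an uncertain plant is naturally operated inside a periodic sequence of sets. Badalamenti et al.~\cite{source} recently proposed a tube Model Predictive Control (MPC) scheme for this task, based on configuration-constrained polytopes~\cite{cctmpc}. Their controller converges to the best periodic tube that a given template can represent. How far this tube is from the best operation of the plant, and how much computation is needed to close the gap, is left open.

Most work on this question is geometric. Templates can be refined iteratively~\cite{efficient}, their ability to approximate general convex sets is studied in~\cite{universal}, and set recursions approximate maximal invariant sets to any accuracy~\cite{rungger}. However, approximating general convex bodies by polytopes takes a number of facets that is exponential in the dimension~\cite{survey}. Scenario trees~\cite{scokaert,trees} avoid set computations but grow exponentially with their depth, so their cost depends on how deep they must be. Near-optimality of economic MPC for periodic operation is typically established for deterministic systems under dissipativity conditions~\cite{schwenkel}.

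More is known for stability analysis. The joint spectral radius is NP-hard to approximate when the accuracy is part of the input~\cite{tsitsiklis}. For a fixed accuracy and a fixed number of matrices, it can nevertheless be approximated in time polynomial in the dimension~\cite{blondel}. Certificates and controllers indexed by the last few modes, that is, by the nodes of a de Bruijn graph, are developed in~\cite{lee,ahmadi}. These results do not treat hard constraints or economic costs. We are not aware of a corresponding approximation scheme for optimal constrained operation of LDIs, or of lower bounds that identify the correct dependence on the accuracy.

\subsubsection*{Contribution}
We provide both. The standing assumptions are compact convex constraints, convex costs with values in $[0,1]$, $m$ uncertainty vertices, and a robustness margin $\delta$. Running times refer to polyhedral data.
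\begin{enumerate}
\item A convex program indexed by the last $N$ uncertainty vertices brackets the true optimal cost within $1/(1+\delta N)$, in every dimension and for every period (Theorem~\ref{thm:value}).
\item An $\varepsilon$-optimal periodic tube and a static periodic feedback law are obtained from the problem data and the number $\delta$ alone. They satisfy the constraints exactly. For fixed $m$, $\delta$ and $\varepsilon$, the running time is polynomial (Theorem~\ref{thm:synthesis}).
\item For $\delta\le1/4$, a factor $m^{\Omega(1/(\delta\varepsilon))}$ is unavoidable. For the running time, this assumes the Exponential Time Hypothesis (Theorem~\ref{thm:eth}). For the size of polyhedral tubes with near-optimal tube cost, explicit or lifted, it is unconditional (Theorem~\ref{thm:size}).
\end{enumerate}
Several ingredients come from earlier work. The indexing follows~\cite{lee,ahmadi}, averaging staggered finite-horizon plans is an idea from online optimization~\cite{afhc}, and Lemma~\ref{lem:base} is in the spirit of the finite Minkowski sums of~\cite{rakovic}. Theorem~\ref{thm:size} uses the factorization argument of~\cite{yannakakis} and the lifting technique of~\cite{juntas,kmr,gpw}.

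Section~\ref{sec:problem} defines the problem. Section~\ref{sec:scheme} constructs the tubes and proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:example} separates the construction from tubes given by their facets, and Section~\ref{sec:conclusions} concludes.

\subsubsection*{Notation}
Sums of sets are Minkowski sums, and $\convh$ is the convex hull. Elements of $\cA=\{1,\ldots,m\}$ are called letters. For a word $\tau$, we write $|\tau|$ for its length and $\tau i$ for $\tau$ followed by $i$. For $\sigma\in\cA^N$, we set $\sigma\cdot i=(\sigma_2,\ldots,\sigma_N,i)$. The state component of a pair $z=(x,u)$ is denoted by $x$ with the same indices, and the state projection of a set $Z$ of pairs is denoted by $X$ with the same indices. Constants in $O(\cdot)$ are absolute unless some parameters are declared fixed.

\section{Problem Formulation}\label{sec:problem}
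This section introduces the model, the robustness margin, and two measures of optimal operation. None of them refers to a template.

\subsection{Uncertain System Model}
Consider the LDI
\begin{equation}\label{eq:system}
x^+\in\convh\{f_1(x,u),\ldots,f_m(x,u)\},\qquad f_i(x,u)=A_ix+B_iu+w_i,
\end{equation}
with $m\ge2$. A matrix polytope and an independent disturbance polytope are covered by listing all pairs of their vertices. The constraints are $(x,u)\in\cZ=\cX\times\cU$, where $\cX\subset\R^{n_x}$ and $\cU\subset\R^{n_u}$ are compact and convex, and $\cX$ has nonempty interior. State errors are measured with the symmetric convex body
\[
\B=\cX-\cX=\{x-x'\mid x,x'\in\cX\}.
\]

\begin{assumption}\label{ass:cost}
The stage costs $\ell_t:\cZ\to[0,1]$ are continuous and convex, and $\ell_{t+T}=\ell_t$ for all $t$.
\end{assumption}
The range $[0,1]$ is a normalization. It means that accuracies are relative to the variation of the cost over the constraint set.

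\subsection{Periodic Forward Invariant Tubes}
Since costs depend on inputs, we record the inputs as part of a tube.

\begin{definition}
A \emph{tube} is a sequence of nonempty sets $Z_t\subseteq\cZ$, $t\ge0$, such that every successor~\eqref{eq:system} of every pair in $Z_t$ belongs to $X_{t+1}$. The sets $X_t$ are its \emph{cross-sections}. It is a \emph{Periodic Forward Invariant Tube} (PFIT) if $Z_{t+T}=Z_t$ for all $t$.
\end{definition}

\begin{definition}
A nonempty set $\bar Z\subseteq\cZ$ has \emph{margin} $\delta>0$ if $f_i(z)+\delta\B\subseteq\bar X$ for all $z\in\bar Z$ and $i\in\cA$.
\end{definition}

\begin{assumption}\label{ass:margin}
There exists a set $\bar Z$ with margin $\delta$.
\end{assumption}

In words, the constraints could still be met forever, from some initial state, if an extra disturbance in $\delta\B$ were present. The number $\delta$ does not depend on the coordinates, and $\delta\le1/2$. Closed convex hulls preserve margins, so we take $\bar Z$ compact and convex. It may be arbitrarily complicated and need not be known. For compact constraints, the contractive polytope required in~\cite[Assumption~1]{source} has a positive margin.

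\subsection{Optimal Operation}
The \emph{tube cost} of a tube is $\limsup_{H\to\infty}\frac1H\sum_{t<H}\sup_{z\in Z_t}\ell_t(z)$. Let $J^{\tb}$ be its infimum over all tubes, which need not be convex or periodic.

The tube cost charges the worst case of each stage separately. The best average cost that can actually be guaranteed is the \emph{min--max cost}
\[
J^{\mm}=\inf_{x_0,\ \text{controller}}\ \ \sup_{\text{realizations}}\ \limsup_{H\to\infty}\frac1H\sum_{t<H}\ell_t(x_t,u_t).
\]
Here the controller is any deterministic causal rule that satisfies the constraints for all realizations. It may even observe the past values of the uncertainty. Every tube defines such a controller, so $J^{\mm}\le J^{\tb}$. Statements without a superscript hold for both criteria.

An instance is \emph{polyhedral} if its data are rational and $\cX$, $\cU$ and the epigraphs of $\ell_0,\ldots,\ell_{T-1}$ are given by linear inequalities, possibly with auxiliary variables. Its bit size, including the given numbers $\delta$ and $\varepsilon$, is denoted by $L$.

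\paragraph*{Problem Statement}
Given $\varepsilon\in(0,1)$, (i) compute $J$ within $\varepsilon$, (ii) construct a PFIT and a feedback law with cost at most $J+\varepsilon$, and (iii) determine the time and the tube size that these tasks require.

\section{Finite-memory tubes for periodic operation}\label{sec:scheme}
We assign one state--input pair to each phase and each word of $N$ letters. The word prescribes which point is to be approached next. This makes the invariance condition convex without any facet normals.

\subsection{Design of the convex program}
\begin{definition}
An \emph{$(N,\eta)$-table} is a family $\mathbf z=(z_{t,\sigma})$, with $\sigma\in\cA^N$ and $t$ taken modulo $T$, such that
\begin{equation}\label{eq:table}
z_{t,\sigma}\in\cZ,\qquad f_i(z_{t,\sigma})-x_{t+1,\sigma\cdot i}\in\eta\B\qquad\text{for all }t,\sigma,i.
\end{equation}
\end{definition}

Along a two-sided sequence of letters $(i_t)$, we abbreviate $z_t=z_{t,(i_{t-N},\ldots,i_{t-1})}$. Conversely, any rule that computes $z_t$ from $t\bmod T$ and the last $N$ letters defines a family $\mathbf z$. The costs of a table are
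\[
M^{\tb}(\mathbf z)=\frac1T\sum_{t<T}\max_\sigma\ell_t(z_{t,\sigma}),\qquad
M^{\mm}(\mathbf z)=\sup_{(i_t)}\ \limsup_{H\to\infty}\frac1H\sum_{t<H}\ell_t(z_t).
\]
The second is the largest mean weight of a cycle in the finite graph with arcs $(t,\sigma)\to(t+1,\sigma\cdot i)$ and node weights $\ell_t(z_{t,\sigma})$. A finite weighted graph has no cycle of positive weight if and only if it admits node potentials. Hence $M^{\mm}(\mathbf z)\le g$ if and only if there are numbers $p_{t,\sigma}$, $T$-periodic in $t$, with
\begin{equation}\label{eq:potential}
\ell_t(z_{t,\sigma})+p_{t+1,\sigma\cdot i}-p_{t,\sigma}\le g\qquad\text{for all }t,\sigma,i.
\end{equation}
Likewise, $M^{\tb}(\mathbf z)\le g$ if and only if~\eqref{eq:potential} holds with potentials that do not depend on $\sigma$. The cheapest table therefore solves the convex program
\begin{equation}\label{eq:program}
\cO(N,\eta)=\min_{\mathbf z,p,g}\ g\quad\text{s.t.}\quad\eqref{eq:table},\ \eqref{eq:potential},
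\end{equation}
where $p$ is restricted in this way for the tube cost. For polyhedral instances, this is a Linear Program (LP).

\subsection{Closed-loop control law}
A table is invariant only up to the residual $\eta$. To absorb it, let $\Zb$ be any compact convex set with a margin $\delta_0>0$, called the \emph{base set}. For weights $\alpha_t\in(0,1]$, define
\begin{equation}\label{eq:tube}
Z_t=(1-\alpha_t)\convh\{z_{t,\sigma}\mid\sigma\in\cA^N\}+\alpha_t\Zb\subseteq\cZ.
\end{equation}
At a state $x\in X_t$, the feedback $\mu_t(x)$ is the input $u$ of a minimizer of
\begin{equation}\label{eq:law}
\Phi_t(x)=\min_{u,\theta,\bar z}\ \sum_\sigma\theta_\sigma p_{t,\sigma}\quad\text{s.t.}\quad
\begin{cases}
(x,u)=(1-\alpha_t)\sum_\sigma\theta_\sigma z_{t,\sigma}+\alpha_t\bar z,\\
\theta\ge0,\quad\sum_\sigma\theta_\sigma=1,\quad\bar z\in\Zb.
\end{cases}
\end{equation}
This law uses only the current state. The uncertainty is neither measured nor estimated.

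\begin{proposition}\label{prop:tube}
Suppose Assumption~\ref{ass:cost} holds, $(\mathbf z,p,g)$ is feasible for~\eqref{eq:program}, and
\begin{equation}\label{eq:alpha}
(1-\alpha_t)\eta+|\alpha_{t+1}-\alpha_t|\le\delta_0\alpha_{t+1}\qquad\text{for all }t.
\end{equation}
Then~\eqref{eq:tube} is a tube. If $\alpha_t=\alpha$ is constant, then:
\begin{enumerate}
\item The tube is a PFIT with tube cost at most $M^{\tb}(\mathbf z)+\alpha$.
\item Every closed-loop trajectory under $\mu_t$ from $X_0$ has asymptotic average cost at most $g+\alpha$.
\end{enumerate}
\end{proposition}
\begin{proof}
Decompose $(x,u)\in Z_t$ as in~\eqref{eq:law}, fix $i$, and put $y=\sum_\sigma\theta_\sigma x_{t+1,\sigma\cdot i}$. Since $f_i$ is affine, \eqref{eq:table} gives some $e\in\eta\B$ with
\[
f_i(x,u)=(1-\alpha_t)(y+e)+\alpha_tf_i(\bar z)=(1-\alpha_{t+1})y+\alpha_{t+1}\bar x^+,
\]
where
\[
\bar x^+=f_i(\bar z)+\frac{(1-\alpha_t)e+(\alpha_{t+1}-\alpha_t)(y-f_i(\bar z))}{\alpha_{t+1}}.
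\]
Both $y$ and $f_i(\bar z)$ lie in $\cX$, so~\eqref{eq:alpha} implies $\bar x^+\in f_i(\bar z)+\delta_0\B\subseteq\Xb$. Thus $f_i(x,u)\in X_{t+1}$. As $X_{t+1}$ is convex, it contains all successors.

Now let $\alpha_t=\alpha$. Convexity and $\ell_t\le1$ give
\[
\ell_t(x,u)\le(1-\alpha)\sum_\sigma\theta_\sigma\ell_t(z_{t,\sigma})+\alpha,
\]
which proves Statement~1. If the decomposition is optimal in~\eqref{eq:law}, the above representation of $f_i(x,u)$ and~\eqref{eq:potential} yield
\[
\Phi_{t+1}(f_i(x,u))\le\sum_\sigma\theta_\sigma p_{t+1,\sigma\cdot i}\le\Phi_t(x)+g-\sum_\sigma\theta_\sigma\ell_t(z_{t,\sigma}).
\]
The function $\Phi_{t+1}$ is convex, so its value at every successor $x^+$ is bounded by the right-hand side. Hence
\[
\ell_t(x,\mu_t(x))\le(1-\alpha)\big(g+\Phi_t(x)-\Phi_{t+1}(x^+)\big)+\alpha.
\]
Summing over $t$ proves Statement~2, because the functions $\Phi_t$ are uniformly bounded and $g\ge0$.
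\end{proof}

\subsection{Distance to the true optimum}
\begin{theorem}\label{thm:value}
Suppose Assumptions~\ref{ass:cost} and~\ref{ass:margin} hold. Then, for both criteria and every $N\ge1$,
\begin{equation}\label{eq:sandwich}
\cO(N,1/N)\ \le\ J\ \le\ \cO(N,1/N)+\frac1{1+\delta N}.
\end{equation}
For polyhedral instances, $J$ can be computed within $\varepsilon$ in time $m^{O(1/(\delta\varepsilon))}\poly(L)$.
\end{theorem}
\begin{proof}
\textit{Part 1: finite trees bound $J$ from below.}
A \emph{tree} consists of pairs $z_\tau\in\cZ$ for $|\tau|<N$ and states $x_\tau\in\cX$ for $|\tau|=N$, such that $x_{\tau i}=f_i(z_\tau)$. Its root is free. Trees exist by Assumption~\ref{ass:margin} and form a compact set. For a starting time $r$, let
\[
V_r^{\tb}=\min_{\text{trees}}\sum_{k<N}\max_{|\tau|=k}\ell_{r+k}(z_\tau),\qquad
V_r^{\mm}=\min_{\text{trees}}\ \max_{\tau\in\cA^N}\sum_{k<N}\ell_{r+k}(z_{(\tau_1,\ldots,\tau_k)}).
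\]
These numbers are $T$-periodic in $r$. Let $\bar V$ be their mean over a period. We claim that $\bar V/N\le J$.

A tube contains a tree starting at any time $r\ge0$. Therefore $V_r^{\tb}\le\sum_{k<N}\sup_{Z_{r+k}}\ell_{r+k}$, and averaging over $r$ proves the claim for the tube cost.

Similarly, an admissible controller generates a tree after any history. Fix $r\in\{0,\ldots,N-1\}$ and, at each of the times $r,r+N,r+2N,\ldots$, let the uncertainty follow the most expensive branch of that tree. This shows that
\[
J^{\mm}\ge\lim_{j\to\infty}\frac1{jN}\sum_{l<j}V^{\mm}_{r+lN}.
\]
The mean of the right-hand side over $r$ is $\bar V^{\mm}/N$.

\textit{Part 2: averaged trees form a table.}
Choose an optimal tree for each $r$ modulo $T$. Along a letter sequence, let $z_t^r$ be the node of tree $r$ indexed by $(i_r,\ldots,i_{t-1})$, and put
\[
z_t=\frac1N\sum_{r=t-N+1}^{t}z^r_t\in\cZ.
\]
This depends only on $t\bmod T$ and the last $N$ letters. In one step the oldest tree leaves the average and a new root enters, so
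\[
f_{i_t}(z_t)-x_{t+1}=\frac1N\big(x^{t-N+1}_{t+1}-x^{t+1}_{t+1}\big)\in\frac1N\B.
\]
We have obtained an $(N,1/N)$-table, and $\ell_t(z_t)\le\frac1N\sum_r\ell_t(z^r_t)$ by convexity.

For the tube cost, maximize each term over the letters and sum over a period. This gives $M^{\tb}(\mathbf z)\le\bar V^{\tb}/N$. For the min--max cost, sum over $t<H$ along a fixed sequence and group the terms by $r$. Each complete group contributes at most $V^{\mm}_r/N$. There are at most $2N$ incomplete groups, each contributing at most one. Thus $M^{\mm}(\mathbf z)\le\bar V^{\mm}/N$. With Part~1, this proves the left inequality in~\eqref{eq:sandwich}.

\textit{Part 3: the upper bound.}
Apply Proposition~\ref{prop:tube} to a minimizer of~\eqref{eq:program} with $\Zb=\bar Z$ and $\alpha=1/(1+\delta N)$. Condition~\eqref{eq:alpha} holds with equality, and the right inequality follows. Finally, for $N=\lceil1/(\delta\varepsilon)\rceil$, the LP~\eqref{eq:program} has $Tm^{N+1}$ blocks of constraints, each of size $\poly(L)$. It does not involve $\bar Z$.
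\end{proof}

\subsection{Synthesis without a template}
The tube in Part~3 uses $\bar Z$, which may be unknown. We will compute a base set, but only with margin $\delta_0$ of order $\delta^2/n_x$. Using it directly in~\eqref{eq:sandwich} would make $N$ proportional to $n_x$. Lemma~\ref{lem:residual} avoids this: the mere existence of $\bar Z$ makes the residual decay exponentially with additional memory.

Both lemmas use geometric weights. For $H\ge1$, set
\[
\lambda=\frac\delta3,\qquad\pi_k=\frac{\lambda(1-\lambda)^k}{1-(1-\lambda)^H},\quad k=0,\ldots,H.
\]
Then $\sum_{k<H}\pi_k=1$, $\pi_0=\lambda+\pi_H$ and $\pi_H=\pi_0(1-\lambda)^H$. Hence, for any vectors $\bar x,y^1,\ldots,y^H$,
\begin{equation}\label{eq:geometric}
\sum_{k<H}\pi_k\big((1-\lambda)y^{k+1}+\lambda\bar x\big)=\pi_0\bar x+\sum_{k=1}^{H-1}\pi_ky^k+\pi_H(y^H-\bar x).
\end{equation}

\begin{lemma}\label{lem:residual}
Suppose Assumptions~\ref{ass:cost} and~\ref{ass:margin} hold, $\alpha\in(0,1)$ and $\eta\le\alpha\delta/3$. Then, for every $H\ge1$,
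\[
\cO\big(N+H,(1-\delta/3)^H\big)\le\cO(N,\eta)+\alpha.
\]
\end{lemma}
\begin{proof}
Let $\mathbf z$ be an $(N,\eta)$-table. Along a letter sequence, put
\[
e_t=\frac{1-\alpha}\alpha\big(f_{i_t}(z_t)-x_{t+1}\big)\in\lambda\B.
\]
Fix $\bar x\in\bar X$ and a rule that completes each state in $\bar X$ to a pair in $\bar Z$. For every time $r$, define a sequence $\bar z^r_t\in\bar Z$, $t\ge r$, by $\bar x^r_r=\bar x$ and
\begin{equation}\label{eq:particle}
f_{i_t}(\bar z^r_t)+e_t=(1-\lambda)\bar x^r_{t+1}+\lambda\bar x.
\end{equation}
This is well defined. Indeed, with $f=f_{i_t}(\bar z^r_t)\in\cX$, we have
\[
\bar x^r_{t+1}=f+\frac{\lambda(f-\bar x)+e_t}{1-\lambda}\in f+\frac{2\lambda}{1-\lambda}\B\subseteq f+\delta\B\subseteq\bar X.
\]
Now set $z'_t=(1-\alpha)z_t+\alpha\sum_{k<H}\pi_k\bar z^{t-k}_t\in\cZ$. This depends only on $t\bmod T$ and the last $N+H$ letters. By~\eqref{eq:particle} and~\eqref{eq:geometric},
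\[
f_{i_t}(z'_t)=(1-\alpha)x_{t+1}+\alpha\sum_{k<H}\pi_k\big(f_{i_t}(\bar z^{t-k}_t)+e_t\big)
=x'_{t+1}+\alpha\pi_H\big(\bar x^{t+1-H}_{t+1}-\bar x\big).
\]
The last term lies in $(1-\lambda)^H\B$. Finally, $\ell_t(z'_t)\le\ell_t(z_t)+\alpha$ along every sequence, so $M(\mathbf z')\le M(\mathbf z)+\alpha$.
\end{proof}

\begin{lemma}\label{lem:base}
For a polyhedral instance satisfying Assumption~\ref{ass:margin}, a base set with margin $\delta_0=\delta^2/(12n_x)$ can be computed, as a projection of a polyhedron, in time $(n_x/\delta)^{O(\delta^{-1}\log m)}\poly(L)$.
\end{lemma}
\begin{proof}
By~\cite{awerbuch}, polynomially many linear optimizations over $\B$ yield a $2$-approximate barycentric spanner. This is a family $b_1,\ldots,b_{n_x}\in\B$ such that each point of $\B$ is a linear combination of them with coefficients in $[-2,2]$. With $b_{-j}=-b_j$, we have $\B\subseteq2n_x\convh\{b_j\}$.

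Let $H=\lceil(3/\delta)\ln(4n_x/\delta)\rceil$, so that $(1-\lambda)^H\le\delta/(4n_x)$. Consider the following linear conditions on $\bar x\in\cX$ and $z_{j,\tau}\in\cZ$, where $j=\pm1,\ldots,\pm n_x$ and $|\tau|\le H$:
\begin{equation}\label{eq:baseLP}
x_{j,\emptyset}=\bar x+\delta b_j,\qquad f_i(z_{j,\tau})=(1-\lambda)x_{j,\tau i}+\lambda\bar x\quad\text{for }|\tau|<H,\ i\in\cA.
\end{equation}
They are feasible. Take $\bar x=f_1(z)$ for some $z\in\bar Z$, so that all roots lie in $\bar X$, and continue as in~\eqref{eq:particle} with $e_t=0$. A solution can thus be found by linear programming within the stated time.

Given any solution, let $P_k=\convh\{z_{j,\tau}\mid|\tau|=k\}$ and $\Zb=\sum_{k<H}\pi_kP_k\subseteq\cZ$. Let $z\in\Zb$ and $i\in\cA$. By~\eqref{eq:baseLP} and~\eqref{eq:geometric}, there are points $y^k$ in the state projections of $P_k$ with
\[
f_i(z)=\pi_0\big(\bar x+(1-\lambda)^H(y^H-\bar x)\big)+\sum_{k=1}^{H-1}\pi_ky^k.
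\]
The vector multiplying $\pi_0$ lies in $\bar x+\frac\delta{4n_x}\B$, whereas the state projection of $P_0$ contains $\bar x+\frac\delta{2n_x}\B$. Hence $f_i(z)+\pi_0\frac\delta{4n_x}\B\subseteq\Xb$. The claim follows from $\pi_0\ge\delta/3$.
\end{proof}

\begin{theorem}\label{thm:synthesis}
Suppose Assumptions~\ref{ass:cost} and~\ref{ass:margin} hold, and let $\varepsilon\in(0,1)$. Then, for both criteria:
\begin{enumerate}
\item Given any base set with margin $\delta_0$, choose
\[
\alpha_t=\frac\varepsilon2,\qquad\eta=\frac{\varepsilon\delta_0}4,\qquad
N=\Big\lceil\frac6{\delta\varepsilon}\Big\rceil+\Big\lceil\frac3\delta\ln\frac1\eta\Big\rceil.
\]
Problem~\eqref{eq:program} is feasible, and every minimizer defines a PFIT~\eqref{eq:tube} and a feedback law~\eqref{eq:law} with cost at most $J+\varepsilon$.
\item For polyhedral instances, such a PFIT and feedback law can be computed from the problem data, $\delta$ and $\varepsilon$ in time
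\[
m^{O(1/(\delta\varepsilon))}\,(n_x/\delta)^{O(\delta^{-1}\log m)}\poly(L).
\]
Each evaluation of the law is one LP whose size obeys the same bound.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $N_1=\lceil6/(\delta\varepsilon)\rceil$ and $H=N-N_1$. Then $1/N_1\le(\varepsilon/2)\delta/3$ and $(1-\delta/3)^H\le\eta$. Lemma~\ref{lem:residual} and Theorem~\ref{thm:value} give
\[
\cO(N,\eta)\le\cO(N_1,1/N_1)+\varepsilon/2\le J+\varepsilon/2.
\]
Since~\eqref{eq:alpha} holds, Proposition~\ref{prop:tube} proves Statement~1. For Statement~2, take the base set from Lemma~\ref{lem:base}. Then $N=O\big(1/(\delta\varepsilon)+\delta^{-1}\log(n_x/\delta)\big)$, and all LPs have the stated size.
\end{proof}

As in~\cite{source}, the criterion may be replaced during operation. Start with $\alpha_0=1$ and $x_0\in\Xb$, and let $\alpha_t\in[\varepsilon/2,1]$ change by the factor $1+\delta_0/2$ per step, truncated at the ends of this interval. Whenever a new table is available, raise $\alpha_t$ to one, exchange the table, and lower $\alpha_t$ to $\varepsilon/2$.

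\begin{corollary}
In the setting of Theorem~\ref{thm:synthesis}, this rule and the law~\eqref{eq:law} satisfy the constraints robustly under arbitrary changes of the costs and of their period. The tube coincides with the new $\varepsilon$-optimal PFIT at most $2\lceil\ln(2/\varepsilon)/\ln(1+\delta_0/2)\rceil$ steps after the last table becomes available.
\end{corollary}
\begin{proof}
Both $\eta$ and $|\alpha_{t+1}-\alpha_t|$ are at most $\delta_0\alpha_{t+1}/2$, so~\eqref{eq:alpha} holds. When $\alpha_t=1$, the set $Z_t=\Zb$ does not depend on the table.
\end{proof}

\subsection{Computational aspects}
Problem~\eqref{eq:program} has $Tm^N(n_x+n_u+1)+1$ main variables. Every feasible point is safe for any $N$, and $\cO(N,1/N)$ is always a lower bound on $J$. One can therefore increase $N$ until the certified gap is acceptable. A contractive template as in~\cite{source} can replace Lemma~\ref{lem:base}. Its margin enters $N$ only through a logarithm, and its conservatism does not affect the final accuracy.

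It matters that $m$ counts the vertices of the disturbance set. Consider $x^+=w\in[-\frac12,\frac12]^{n_x}$ with $\cX=[-1,1]^{n_x}$, which has margin $1/4$. Let $\ell$ be the mean of $|x_a-x_b|/2$ over the edges $\{a,b\}$ of a graph. Then $2J$ is the largest fraction of edges in a cut, which is NP-hard to approximate within some constant~\cite{hastad}. Thus, unless $\mathrm P=\mathrm{NP}$, polynomial time for fixed $\varepsilon$ is impossible when a disturbance box is given by its facets.

\section{Lower bounds}\label{sec:lower}
We show that the dependence on $m$, $\delta$ and $\varepsilon$ in Theorem~\ref{thm:value} cannot be improved, even for $T=1$, box constraints and a known set $\bar Z$. Throughout, $0<\delta\le1/4$ and $\beta=\lfloor\log_2m\rfloor$, so that $m\le4^\beta$. A fixed surjection $\cA\to\{0,1\}^\beta$ lets each letter carry $\beta$ bits.

\subsection{A family of test systems}
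Let $S_{j,i}\in\R^{n_0\times n_0}$, for $j=1,\ldots,k$ and $i\in\cA$, be signed permutation matrices. Let $\|\xi\|_\infty\le1$, and let $\Omega$ be a finite set of vectors with $\|\omega\|_1\le1$. The state $x=(x^0,\ldots,x^k)$ and the input $u=(u^1,\ldots,u^k)$ have blocks in $\R^{n_0}$, and
\begin{equation}\label{eq:test}
\begin{gathered}
(x^0)^+=\xi,\qquad(x^j)^+=S_{j,i}(x^{j-1}+4\delta u^j),\qquad\cX=[-2,2]^{n_x},\quad\cU=[-1,1]^{n_u},\\
\ell(x,u)=\max\Big\{\|u\|_\infty,\ \max_{\omega\in\Omega}\tfrac12\big(\omega^\top x^k-\tfrac12\big)\Big\}.
\end{gathered}
\end{equation}
Assumption~\ref{ass:cost} holds with $T=1$. Since $\delta\B=[-4\delta,4\delta]^{n_x}$, the set of pairs with $x\in\cX$ and $u^j=-x^{j-1}/2$ has margin $\delta$. For $\sigma\in\cA^k$, define
\[
\val(\sigma)=\max_{\omega\in\Omega}\ \omega^\top S_{k,\sigma_k}\cdots S_{1,\sigma_1}\xi.
\]
The matrices $S_{j,i}$ preserve the maximum norm. Hence, along any trajectory driven by letters $i_t$, and for $0\le j<j'\le k$,
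\begin{equation}\label{eq:drift}
\big\|x^{j'}_{t+j'}-S_{j',i_{t+j'-1}}\cdots S_{j+1,i_{t+j}}x^j_{t+j}\big\|_\infty\le4\delta\sum_{r=t+j}^{t+j'-1}\|u_r\|_\infty.
\end{equation}

\begin{lemma}\label{lem:test}
For system~\eqref{eq:test}:
\begin{enumerate}
\item If $\val(\sigma)\le1/2$ for all $\sigma$, then $J^{\mm}=J^{\tb}=0$.
\item If there is an infinite letter sequence in which any $k$ consecutive letters have value one, then $J^{\tb}\ge J^{\mm}\ge1/(4+8\delta k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, take $u=0$ and all states whose blocks have the form $x^j=S_{j,\tau_j}\cdots S_{1,\tau_1}\xi$, with a separate word $\tau$ for each $j$. These pairs form a constant tube of cost zero. In the second case, apply the given sequence. For $t\ge1$ we have $x^0_t=\xi$, so~\eqref{eq:drift} yields
\[
2\ell(x_{t+k},u_{t+k})+4\delta\sum_{r=t}^{t+k-1}\ell(x_r,u_r)\ge\frac12
\]
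for every controller. Averaging over $t$ proves the claim.
\end{proof}

\subsection{Running time}
By the sparsification lemma~\cite{ipz}, the Exponential Time Hypothesis (ETH) implies that, for some $c_0>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $R$ clauses in time $2^{c_0R}\poly(R)$.

\begin{theorem}\label{thm:eth}
Assume ETH. There is a constant $c>0$ with the following property. For every fixed $m\ge2$ and rational $\delta\in(0,1/4]$, and for either criterion, no deterministic algorithm computes $J$ within $\varepsilon$ for all polyhedral instances~\eqref{eq:test} and all $\varepsilon$ in time $m^{c/(\delta\varepsilon)}\poly(L)$.
\end{theorem}
\begin{proof}
Take a formula with $R$ clauses. A clause is satisfied if and only if its three literals and two new slack bits can sum to three. Satisfiability is thus equivalent to solvability of affine equations $g_l(y)=0$, $l=0,\ldots,R-1$, in at most $5R$ bits. The $g_l$ have integer coefficients and satisfy $|g_l(y)|\le3$. After padding, split $y$ into $k=\lceil5R/\beta\rceil$ blocks $y^j$ of $\beta$ bits, indexed modulo $k$.

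We test these equations by a polynomial fingerprint. Choose a prime $q$ between $2R+3$ and $4R+6$. For $s\in\mathbb Z_q$, write
\[
\varphi_s(y)=\sum_{l<R}s^lg_l(y)=\varphi_s(0)+\sum_j\varphi_{s,j}(y^j)\quad\text{in }\mathbb Z_q,
\]
with linear maps $\varphi_{s,j}$. If $y$ is a solution, then $\varphi_s(y)=0$ for all $s$. Otherwise, $\varphi_s(y)$ is a nonzero polynomial in $s$ of degree less than $R$, and it vanishes for fewer than $q/2$ values of $s$.

Index the coordinates by $(h,s,r)\in\mathbb Z_k\times\mathbb Z_q^2$, and let $\xi$ be the indicator vector of $r=\varphi_s(0)$. Let $S_{j,i}$ send the basis vector $(h,s,r)$ to $(h,s,r+\varphi_{s,h+j}(i))$, where the letter $i$ is read as a block of bits. Let $\Omega=\{\omega_h\}$, where $\omega_h$ has the entry $1/q$ at each coordinate $(h,s,0)$ and zeros elsewhere.

For each $h$, a word $\sigma$ defines the assignment $y^{h+j}=\sigma_j$. The term of $\val(\sigma)$ that belongs to $\omega_h$ is the fraction of $s$ with $\varphi_s(y)=0$. If the formula is unsatisfiable, all values are therefore at most $1/2$. If it is satisfiable, repeat the blocks of a solution periodically. Any $k$ consecutive letters then spell this solution for some $h$.

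By Lemma~\ref{lem:test}, computing $J$ within $\varepsilon=1/(10+20\delta k)$ decides satisfiability. The instance has size $\poly(R)$. For fixed $m$ and $\delta$,
\[
m^{c/(\delta\varepsilon)}=m^{10c/\delta+20ck}=O(2^{200cR}).
\]
The theorem follows with $c=c_0/200$.
\end{proof}

\subsection{Size of polyhedral tubes}
A set has \emph{size at most} $\mathsf s$ if it is an affine image of a polyhedron defined by $\mathsf s$ inequalities and any number of equations. This includes polytopes with $\mathsf s$ facets, polytopes with $\mathsf s$ vertices, and constrained zonotopes with $\mathsf s/2$ generators. For system~\eqref{eq:test}, the proof of Theorem~\ref{thm:value} gives an $\varepsilon$-optimal tube with cross-sections of size at most $m^{\lceil1/(\delta\varepsilon)\rceil}+2n_x$.

\begin{theorem}\label{thm:size}
There is a constant $c>0$ with the following property. For all $m\ge2$, $\delta\in(0,1/4]$ and $K\ge1$, there is a sequence of instances~\eqref{eq:test} and accuracies $\varepsilon\to0$ such that every tube with tube cost at most $J^{\tb}+\varepsilon$ and cross-sections of size at most $\mathsf s$ satisfies
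\[
\mathsf s\ \ge\ n_x^K\,m^{c/(\delta\varepsilon)}.
\]
\end{theorem}

The tube need not be periodic or efficiently computable, and its shape may change at every step.

We use the following theorem of Grigoriev and Schoenebeck~\cite{grigoriev,schoenebeck}. There is $c_1>0$ such that, for every large $\nu$, there are equations $\prod_{v\in C}y_v=e_C$ in $y\in\{\pm1\}^\nu$, each involving three distinct variables, with two properties. First, no assignment satisfies more than $3/4$ of them. Second, for some integer $d\ge c_1\nu$, there is a linear functional on the functions of $y$ that takes the value one at $1$ and at each $e_C\prod_{v\in C}y_v$, and is nonnegative on squares of polynomials of degree at most $d$.

Let $F(y)$ be the mean of $e_C\prod_{v\in C}y_v$ over the equations. Write the functional as $h\mapsto\E[D_0h]$, where $\E$ is the uniform expectation, and put $D=0.9D_0+0.1$. The indicator of fixed values of $y_I=(y_v)_{v\in I}$ has degree $|I|$ and equals its square. Hence
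\begin{equation}\label{eq:pseudo}
-1\le F\le\tfrac12,\qquad\E D=1,\qquad\E[DF]=0.9,\qquad\E[D\mid y_I]\ge0.1\quad\text{for }|I|\le d.
\end{equation}
For a block length $b$, set $q=2^b$. For $a,a'\in(\mathbb F_2^b)^\nu$, define $G(a,a')\in\{\pm1\}^\nu$ by $G_v=(-1)^{\langle a_v,a'_v\rangle}$. A \emph{rectangle} is a product set of pairs $(a,a')$. The next lemma is an instance of the technique in~\cite{juntas,kmr,gpw}, for which we include a short proof.

\begin{lemma}\label{lem:rectangle}
For fixed $\nu$ and all sufficiently large $b$, every rectangle $\mathcal R$ satisfies
\[
\E[D(G)1_{\mathcal R}]\ge-2^\nu\|D\|_\infty\,q^{-d/20}.
\]
\end{lemma}
\begin{proof}
Let $|\mathcal R|$ be the uniform probability of $\mathcal R$. We show that, if $a_I$ and $a'_I$ are constant on $\mathcal R$, then
\begin{equation}\label{eq:induction}
\E[D(G)1_{\mathcal R}]\ge-2^{\nu-|I|}\|D\|_\infty\,q^{-0.95|I|-0.05d}\,|\mathcal R|^{1/2}.
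\end{equation}
The lemma is the case $I=\emptyset$. We use downward induction on $|I|$ and, for fixed $I$, induction on the cardinality of $\mathcal R$. Empty rectangles are trivial. If $|I|\ge d$, then $|\mathcal R|\le q^{-2|I|}$ gives $|\mathcal R|\le q^{-|I|}|\mathcal R|^{1/2}$, which implies~\eqref{eq:induction}. Assume $|I|<d$.

Suppose first that, for every nonempty $I'$ disjoint from $I$, each value of $a_{I'}$ and each value of $a'_{I'}$ has probability at most $q^{-0.9|I'|}$ conditional on $\mathcal R$. These two variables are conditionally independent, and their probability vectors have Euclidean norm at most $q^{-0.45|I'|}$. The Hadamard matrix of order $q^{|I'|}$ has spectral norm $q^{|I'|/2}$, so
\[
\Big|\E\Big[\prod_{v\in I'}G_v\ \Big|\ \mathcal R\Big]\Big|\le q^{-0.4|I'|}.
\]
Fix $y_I$ to the constant value of $G_I$ and expand $D$ in monomials of the other variables. The constant term is at least $0.1$ by~\eqref{eq:pseudo}, and all coefficients are bounded by $\|D\|_\infty$. Thus $\E[D(G)\mid\mathcal R]\ge0.1-2^\nu\|D\|_\infty q^{-0.4}\ge0$ for large $b$.

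Otherwise, by symmetry, fixing some $a_{I'}$ yields a subrectangle $\mathcal R'$ with $|\mathcal R'|>q^{-0.9|I'|}|\mathcal R|$. Split $\mathcal R'$ according to the value of $a'_{I'}$ into at most $q^{|I'|}$ rectangles $\mathcal R_l$. By the Cauchy--Schwarz inequality,
\[
\sum_l|\mathcal R_l|^{1/2}\le q^{|I'|/2}|\mathcal R'|^{1/2}\le q^{0.95|I'|}\frac{|\mathcal R'|}{|\mathcal R|^{1/2}}
\le2q^{0.95|I'|}\big(|\mathcal R|^{1/2}-|\mathcal R\setminus\mathcal R'|^{1/2}\big).
\]
Apply~\eqref{eq:induction} to each $\mathcal R_l$ with the index set $I\cup I'$, and to the smaller rectangle $\mathcal R\setminus\mathcal R'$ with the index set $I$. Adding these inequalities proves~\eqref{eq:induction} for $\mathcal R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Fix $\nu$ so large that $d/40\ge4K+1$, and let $b\to\infty$ through multiples of $\beta$.

\textit{Part 1: the instance.}
Index the coordinates by $(C,\chi)$, where $C$ is an equation and $\chi\in(\mathbb F_2^b)^C$. Thus $n_0$ is $q^3$ times a number that depends only on $\nu$. Let $\xi$ be the vector of ones and $k=2\nu b/\beta$.

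The first $k/2$ letters of a word spell $a$. A bit of $a_v$ that equals one flips the sign of each coordinate $(C,\chi)$ for which $v\in C$ and the corresponding bit of $\chi_v$ is one. These letters map $\xi$ to the vector
\[
\phi(a)_{C,\chi}=\prod_{v\in C}(-1)^{\langle a_v,\chi_v\rangle}.
\]
The last $k/2$ letters spell $a'$. A bit of $a'_v$ that equals one permutes the coordinates with $v\in C$ by flipping the corresponding bit of $\chi_v$. Together, these letters act as $(\Pi_{a'}y)_{C,\chi}=y_{C,\chi+a'_C}$.

Let $\Omega=\{\omega\}$, where $\omega^\top y$ is the mean of $e_Cy_{C,0}$ over the equations, and put $\psi(a')=\Pi_{a'}^\top\omega$. Then
\[
\|\psi(a')\|_1\le1,\qquad\psi(a')^\top\phi(a)=F(G(a,a'))\le\tfrac12.
\]
Lemma~\ref{lem:test} gives $J^{\tb}=0$. Set $\varepsilon=1/(40+80\delta k)$.

\textit{Part 2: a small tube gives a nonnegative factorization.}
Take a tube as in the statement and let $\gamma_t=\sup_{Z_t}\ell$. The numbers $2\gamma_{t+k}+4\delta\sum_{r=t}^{t+k-1}\gamma_r$ have asymptotic mean at most $(2+4\delta k)\varepsilon=0.05$. Fix $t\ge1$ for which this number is at most $0.1$. Let $Q$ be the projection of $X_{t+k/2}$ onto the block $x^{k/2}$.

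Since $t\ge1$, the set $X_t$ contains a state with $x^0=\xi$. Follow the tube from this state under the letters of $a$. By~\eqref{eq:drift}, some point of $Q$ is within $0.1$ of $\phi(a)$ in the maximum norm. Next, follow the tube from any state of $X_{t+k/2}$ under the letters of $a'$. By~\eqref{eq:drift} and the definition of $\ell$, we obtain $\psi(a')^\top y\le0.6$ for all $y\in Q$.

Consequently, $Q'=Q+[-0.1,0.1]^{n_0}$ contains every $\phi(a)$ and satisfies every inequality $\psi(a')^\top y\le0.7$. Its size is at most $\mathsf s+2n_0$. By Farkas' lemma, on the polyhedron representing $Q'$, each function $0.7-\psi(a')^\top y$ is a nonnegative combination of the constant one and the slacks of the defining inequalities. Evaluating at a fixed preimage of each $\phi(a)$ shows, as in~\cite{yannakakis}, that the matrix
\[
\Lambda(a,a')=0.7-F(G(a,a'))
\]
is a sum of $\mathsf s+2n_0+1$ nonnegative matrices of rank at most one.

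\textit{Part 3: the factorization is long.}
Each summand has entries at most $1.7$. It can therefore be written as $1.7\,h(a)h'(a')$ with $h,h'$ taking values in $[0,1]$. Such a product $hh'$ is an average of indicators of the rectangles $\{h>r\}\times\{h'>r'\}$, with $r,r'\in[0,1]$. Lemma~\ref{lem:rectangle} yields
\[
\E[D(G)\Lambda]\ge-1.7\,(\mathsf s+2n_0+1)\,2^\nu\|D\|_\infty\,q^{-d/20}.
\]
On the other hand, the $G_v$ are independent with mean $1/q$, so $G$ tends to the uniform distribution. By~\eqref{eq:pseudo}, the left-hand side tends to $0.7-0.9=-0.2$. Since $d/20\ge10$ and $n_0$ is of order $q^3$, it follows that, for large $b$,
\[
\mathsf s\ge q^{d/20-1}\ge q^{4K}q^{c_1\nu/40}.
\]
For large $b$, we also have $n_x=(k+1)n_0\le q^4$ and $1/(\delta\varepsilon)\le81k$. Hence $m^{1/(\delta\varepsilon)}\le4^{81\beta k}=q^{324\nu}$. The theorem follows with $c=c_1/(40\cdot324)$.
\end{proof}

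\section{Illustrative Example}\label{sec:example}
We show that polynomial dependence on the dimension cannot be obtained by a better choice of facet template. Index the state by the words $\tau$ over $\{1,2\}$ of length at most $h$, so that $n_x=2^{h+1}-1$. Consider the system without inputs whose two matrix vertices and disturbance set are
\[
A_ae_\tau=\begin{cases}\tfrac78e_{\tau a},&|\tau|<h,\\0,&|\tau|=h,\end{cases}\qquad a\in\{1,2\},\qquad
\mathcal W=\big[-\tfrac1{16},\tfrac1{16}\big]e_\emptyset,
\]
where $e_\tau$ are the basis vectors. Let $\cX=\{x\mid\|x\|_1\le1\}$, which has a linear-size description with auxiliary variables. Here $m=4$. All successors of points in $\cX$ have $1$-norm at most $15/16$, so Assumption~\ref{ass:margin} holds with $\delta=1/32$ for every $h$. For fixed $\varepsilon$, Theorem~\ref{thm:synthesis} therefore applies with polynomial running time.

\begin{proposition}
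In every tube of this system, a cross-section $X_t$ with $t\ge h+1$ that is an intersection of $\mathsf f$ halfspaces satisfies $\mathsf f\ge\exp(\sqrt{n_x}/725)$.
\end{proposition}
\begin{proof}
Any product of $h+1$ system matrices is zero. Apply one extreme disturbance at time $t-h-1$ and none afterwards. This shows that $X_t$ contains $\pm\rho e_\tau$ for all $|\tau|=h$, where $\rho=(7/8)^h/16$.

Intersect $X_t$ with the span of these vectors, which has dimension $n=2^h$. The section contains the $1$-norm ball of radius $\rho$. It can thus be written as $\{x\mid v_j^\top x\le1\text{ for all }j\}$ with at most $\mathsf f$ vectors satisfying $\|v_j\|_\infty\le1/\rho$. It also lies in the unit $1$-norm ball. For each $s\in\{\pm1\}^n$, the point $s/n$ is therefore not interior to the section, so $v_j^\top s\ge n$ for some $j$. By Hoeffding's inequality, a given $j$ does this for a fraction at most $\exp(-n\rho^2/2)$ of the sign vectors. Hence
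\[
\ln\mathsf f\ge\frac{n\rho^2}2=\frac{(49/32)^h}{512}\ge\frac{2^{h/2}}{512}\ge\frac{\sqrt{n_x}}{725}.\qedhere
\]
\end{proof}

In particular, for large $n_x$, no configuration triple of polynomial size admits a feasible PFIT for this system.

\section{Conclusions}\label{sec:conclusions}
For polyhedral instances with normalized convex costs, $m$ uncertainty vertices and margin $\delta$, the optimal cost of robust periodic operation can be computed within $\varepsilon$ in time $m^{O(1/(\delta\varepsilon))}\poly(L)$. For fixed $m$, $\delta$ and $\varepsilon$, a tube and a feedback law attaining this accuracy are also computable in polynomial time. For $\delta\le1/4$, the exponent is optimal up to a constant factor, under ETH for algorithms and unconditionally for the size of polyhedral tubes.

These are worst-case bounds. They are large for small margins, and the margin of a particular family of plants may decrease with its dimension. Two questions remain open. The lower bounds do not show whether the factor $(n_x/\delta)^{O(\delta^{-1}\log m)}$ is necessary when no base set is supplied. They also rely on multiplicative uncertainty, so smaller tubes may exist when the disturbance is purely additive.

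\end{document}
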